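# One Hop Suffices in Networked Average Reward MARL: Global Convergence at the Optimal Rate without Error Floors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cooperative average-reward reinforcement learning on a network of $n$ agents with fixed-state entropy regularization. Zhang, Murthy, Shi and Wierman (2026) proved that a decentralized actor-critic method converges globally at rate $T^{-1/2}\log T$, up to a localization floor and a function-approximation floor, when the entropy weight exceeds a threshold that grows with $n$. We give an algorithm whose last iterate has optimality gap $O(1/T)$, with neither floor. It uses a single trajectory and one exchange with immediate neighbors per step. It needs no irreducibility, critic-conditioning, bounded-iterate or exploration assumption. For bounded degree and influence, the gap per agent and the entropy threshold are both independent of $n$. We prove that the resulting order $n/T$ is minimax optimal, even for centralized learners, and that under weak regularization no learner can beat $n/\sqrt T$.

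## 1 Introduction

In networked multi-agent reinforcement learning (MARL), each agent interacts only with its neighbors in a graph. Under weak interaction, influence decays exponentially with distance, and scalable algorithms truncate each $Q$ function to a $k$-hop neighborhood (Qu et al., 2020).

For the average-reward problem, Zhang, Murthy, Shi and Wierman (2026), henceforth ZMSW, obtained a last-iterate global guarantee for this approach. With entropy weight $\iota$, their bound on the regularized optimality gap after $T$ steps is
$$O\big(T^{-1/2}\log T+\varepsilon_{\rm FA}^2+\rho^{2(k+1)}\big).\tag{1}$$
Here $\varepsilon_{\rm FA}$ is the critic's approximation error and $\rho$ is the decay rate.

The last two terms do not shrink with more data. They also compete, since a larger $k$ makes the critic harder to approximate. In addition, the explicit threshold on $\iota$ grows at least like $n^2$, and the proof assumes that the critic stays bounded and well conditioned and that the policy keeps exploring. This raises two questions.

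> *Can agents that observe and contact only their immediate neighbors converge to the exact optimum?*
>
> *What is the best possible rate, and how much entropy does it require?*

**Our contributions.**

1. We replace (1) by $O(1/T)$, with no floors (Theorem 3). Of the six assumptions in ZMSW, we keep only weak interaction and positive entropy weights. The agents learn one-hop transition models and evaluate the full policy gradient by passing messages. The main new step bounds the gradient error by the on-policy prediction error, without any lower bound on visitation probabilities (Lemma 3).
2. We lower the entropy threshold to a quantity that depends on degree and influence, and not otherwise on $n$. Every weight above the explicit threshold of ZMSW remains covered.
3. We prove a matching lower bound of order $n/(\iota T)$, and show that the $1/T$ rate is impossible without an entropy threshold (Theorem 1).

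The same critic also removes both floors from the unregularized stationarity theorem of ZMSW and improves its rate (Theorem 2). Appendix A discusses related work.

## 2 Preliminaries

We use the model of Qu et al. (2020) and ZMSW. The symbol $\lesssim$ hides only absolute constants. Products and squares of vectors, and inequalities between vectors or matrices, are entrywise. We write $\|v\|_{\rm TV}=\frac12\|v\|_1$.

### 2.1 Networked Average-Reward MDP

The agents are the vertices of an undirected graph. Let $\mathcal N_i$ consist of $i$ and its neighbors, and let $d=\max_i|\mathcal N_i|$. Each agent has at most $S$ states and $A$ actions. Write $z_i=(s_i,a_i)$ and $x_i=(s_{\mathcal N_i},a_i)$, so $x_i$ takes at most $M=S^dA$ values.

Next states are drawn independently from unknown kernels $P_i(\cdot|x_i)$. The rewards $r_i(z_i)$ are unknown, are observed when received, and are rescaled to $[0,1]$. Put $r=\sum_i r_i$.

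Let $\Pi$ be the set of all products of local policies $\pi_i(a_i|s_i)$. Under $\pi\in\Pi$, the vector $z$ is a Markov chain with kernel
$$K=\prod_iK_i,\qquad K_i(z_i'|z)=P_i(s_i'|x_i)\pi_i(a_i'|s_i').$$
Its stationary law is $\nu_\pi$, and the average reward is $J(\pi)=\nu_\pi r$.

**Regularized objective.** Fix distributions $\omega_i$ on the local states with $\omega_{\min}=\min_{i,s}\omega_i(s)>0$. With $H$ denoting Shannon entropy, set
$$\mathcal H_\omega(\pi)=\sum_{i,s}\omega_i(s)H(\pi_i(\cdot|s)),\qquad J_\iota=J+\iota\mathcal H_\omega,\qquad \mathrm{Gap}(\pi)=\max_\Pi J_\iota-J_\iota(\pi).$$

### 2.2 Interaction Coefficients and Local Model Classes

For local kernels $Q=(Q_i)$, let $C_{ij}(Q)$ be the largest total-variation change in $Q_i(\cdot|x_i)$ caused by changing $z_j$ alone. Our only assumption on the dynamics is Assumption 4 of ZMSW.

**Assumption 1 (Weak interaction).** For some $\rho\in(0,1)$, $\sum_jC_{ij}(P)\le\rho$ for all $i$.

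Agent $i$ fits its kernel in a compact convex class $\mathcal P_i\ni P_i$ whose members satisfy this bound. Put $\mathcal P=\prod_i\mathcal P_i$. We call $B\ge1/(1-\rho)$ an *influence bound* if some matrix $\Gamma\ge0$, with all row and column sums at most $B$, satisfies
$$I+C(Q)\Gamma\le\Gamma\qquad\text{for all }Q\in\mathcal P.\tag{2}$$
This places no further restriction on the MDP, as the first case below shows.

* **Only $\rho$ is known.** Let $\mathcal P_i$ contain all kernels satisfying Assumption 1. Then $\Gamma_{ij}=\rho^{\mathrm{dist}(i,j)}/(1-\rho)$ satisfies (2), since one hop reduces distance by at most one. So $B=\max_i\sum_j\Gamma_{ij}\le n/(1-\rho)$ works. On paths and grids it is bounded independently of $n$.
* **Bounds $C_{ij}\le\bar C_{ij}$ are known,** with row sums at most $\rho$. Impose them in $\mathcal P_i$ and take $\Gamma=(I-\bar C)^{-1}$. If $\bar C$ is symmetric, then $B=1/(1-\rho)$ works on every graph, including expanders.

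We call these classes *tabular*. A *parametric* class is any class as above of affine dimension at most $D$, where $D\ge1$. An example is a class of kernels that are linear in $D$ parameters.

### 2.3 Gradient and Curvature

A *direction* is an array $u$ with $\sum_au_j(s,a)=0$ for all $j,s$. For $\pi$ of full support, define
$$\|u\|^2=\sum_{j,s}\|u_j(s,\cdot)\|_1^2,\qquad e_j(u)=\max_s\|u_j(s,\cdot)\|_{\rm TV},$$
$$h_j(u)=\max_{s,a}\frac{|u_j(s,a)|}{\pi_j(a|s)},\qquad |u|_\pi^2=\sum_jh_j(u)^2.$$
Let $z^{j,a}$ be $z$ with $a_j$ replaced by $a$. By Lemma 6, $\mathrm DJ(\pi)[u]=\langle g(\pi),u\rangle$, where
$$g_j(s,a)=\sum_{\ell\ge0}\mathbb E_{\nu_\pi}\Big[\mathbf 1\{s_j=s\}\big(K^\ell r(z^{j,a})-K^\ell r(z)\big)\Big]\in[-B,B].\tag{3}$$
The *curvature* $L$ is the least constant such that $|\mathrm D^2J(\pi)[u,v]|\le L\|u\|\|v\|$ for all $\pi\in\Pi$ and all directions $u,v$.

## 3 Impossibility Results

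Three obstacles determine what an improved theorem can say. The proofs are in Appendix B.

**Challenge 1: Truncation.** A sharper analysis of the same algorithm cannot remove the localization floor.

**Proposition 1.** For every $k\ge0$, $\rho\in(0,1)$ and $\iota\ge1/4$, there is a path network satisfying Assumption 1 on which regularized Algorithm 1 of ZMSW, initialized at zero with radius $k$ and any features, has gap at least $\rho^{2(k+2)}/(16\iota)$ at all times.

**Challenge 2: Sampling noise and weak entropy.** The other two obstacles apply to every learner. Below, a learner may observe the global state, choose joint actions adaptively for $T$ steps, and output any $\hat\pi\in\Pi$.

**Theorem 1 (Lower bounds).** Let $\rho\le1/2$, $d\ge2$ and $T\ge d/\rho^2$, and let $2(d-1)$ divide $n$. In each case below there is a family of instances with influence bound $B\le3$ such that every learner satisfies the stated bound on some member.

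1. If $\iota\ge\rho^2$, then $\displaystyle\mathbb E\,\mathrm{Gap}(\hat\pi)\ge\frac{n(d-1)\rho^2}{1024\,\iota T}$.
2. If $d=2$ and $0<\iota\le\rho/5$, then, for fixed weights with $\omega_{\min}=1/5$, $\displaystyle\mathbb E\,\mathrm{Gap}(\hat\pi)\ge\frac{n\rho}{96\sqrt T}$.

## 4 Algorithm and Analysis

Each term of (3) compares two trajectories that initially differ in one action. Under a suitable coupling, the resulting disagreements die out quickly. The agents can therefore follow them wherever they spread, at bounded expected cost and with no cutoff radius.

**Algorithm 1 (One-hop actor-critic with coupled rollouts).** Initialize the softmax logits at $\theta=0$. An epoch with batch size $N\ge2$ lasts $5N$ environment steps. Throughout it, the agents play $\pi=\pi_\theta$ and exchange messages with their neighbors once per step.

1. **Fit ($N$ steps).** Agent $i$ sets $\hat r_i=r_i$ on the pairs it visits and $\hat r_i=0$ elsewhere. It fits $\hat P_i\in\mathcal P_i$ to the losses
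$$\ell_t(Q_i)=\|Q_i(\cdot|x_i(t))-\mathbf 1_{s_i(t+1)}\|_2^2,\qquad 0\le t<N.$$
For a tabular class it minimizes their sum. For a parametric class it uses the online regression in the proof of Lemma 2.

2. **Simulate ($2N$ steps).** The agents simulate a base trajectory $Z(0),\dots,Z(2N)$ of $(\hat P,\pi)$ from any initial point, with agent $i$ drawing coordinate $i$. At each time $t<N$, each agent $j$ launches, for each action $a$, a *phantom* trajectory of length $N$ from $Z(t)^{j,a}$. Agent $i$ draws its phantom coordinate from the maximal coupling of its two model transition laws, conditionally on its new base coordinate. A phantom coordinate is stored and sent to neighbors only when it differs from the base.

3. **Return ($2N$ steps).** Each non-initial disagreement, at agent $i$ say, selects as its parent a disagreement of the same phantom in $\mathcal N_i$ one step earlier. In reverse time, differences in $\hat r_i$ (phantom minus base) are summed along these links. Agent $j$ thereby receives each phantom's total reward difference $R_{t,j,a}$ and sets
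$$\tilde g_j(s,a)=\mathrm{clip}_{[-B,B]}\Big(\frac1N\sum_{t<N}\mathbf 1\{Z_j(t)\text{ has state }s\}\,R_{t,j,a}\Big).$$

4. **Update the actor.**
$$\theta_j(s,a)\leftarrow\begin{cases}\theta_j(s,a)+\dfrac{\pi_j(a|s)}{3dB^3}\Big(\tilde g_j(s,a)-\sum_{a'}\pi_j(a'|s)\tilde g_j(s,a')\Big),&\text{unregularized},\\[2mm] \tilde g_j(s,a)/(\iota\,\omega_j(s)),&\text{regularized}.\end{cases}$$

All our upper bounds involve the factor
$$\mathcal C_N=B^7d^5S^2\cdot\begin{cases}M^2,&\text{tabular},\\ A+D\log^3(2dN),&\text{parametric}.\end{cases}$$

### 4.1 Analysis of the Critic

**Lemma 1 (Gradient estimation without a floor).** Suppose Assumption 1 holds and $\pi$ has full support. Conditionally on the history before the epoch,
$$\mathbb E\sup_{|u|_\pi\le1}\langle\tilde g-g(\pi),u\rangle^2\lesssim\frac{n\,\mathcal C_N}{N}.$$
Averaged over agents and steps, the expected number of messages is $O(dAB)$. Each message contains a label and either a local state or a scalar.

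### 4.2 Analysis of the Actor without Regularization

**Theorem 2 (Unregularized convergence).** Suppose Assumption 1 holds and $T\ge100$. Run $m_T=\lfloor T/(5N)\rfloor$ unregularized epochs with $N=\lceil\sqrt T\rceil$. Their logits satisfy
$$\frac1{m_T}\sum_{m=1}^{m_T}\mathbb E\|\nabla_\theta J(\theta^m)\|_2^2\lesssim\frac{n\,\mathcal C_T}{\sqrt T}.$$

For comparison, the fixed-stepsize bound of ZMSW with optimized stepsizes is $\tilde O(T^{-2/5})$ plus both floors.

### 4.3 Analysis of the Actor with Regularization

**Theorem 3 (Regularized global convergence).** Suppose Assumption 1 holds. Then
$$L\le dB^2(B-1).\tag{4}$$
Let $\mu:=\iota\omega_{\min}>0$ satisfy $\mu\ge2L$, and put $\delta=e^{-2B/\mu}/A$. Run the regularized algorithm with $N=2^m$ in epoch $m=1,2,\dots$. For every initial state and every $T\ge1$, the policy $\pi_T$ in use after $T$ environment steps satisfies
$$\boxed{\ \mathbb E\,\mathrm{Gap}(\pi_T)\lesssim\frac{\mathcal C_T}{\delta^2}\cdot\frac{n}{\iota\,\omega_{\min}\,T}.\ }$$

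For tabular classes, $\mathcal C_T$ does not depend on $T$, so the rate is $O(1/T)$ with no logarithm. For parametric classes, the rate is $O(\log^3T/T)$ and $\mathcal C_T$ is polynomial in the degree. The gap is measured against all of $\Pi$. The exploration level $\delta$ is guaranteed by the update, and $\delta\ge1/(eA)$ once $\mu\ge2B$.

**The threshold.** For symmetric interaction bounds, (4) shows that $\iota\omega_{\min}\ge2d\rho/(1-\rho)^3$ suffices for every $n$. ZMSW require $\iota\omega_{\min}>\overline L_J$. Their explicit value of $\overline L_J$ is at least of order $n^2$ and satisfies $|\mathrm D^2J[u,v]|\le\overline L_J\|u\|_2\|v\|_2$ throughout $\Pi$. Directions satisfy $\|u\|^2\ge2\|u\|_2^2$, so $2L\le\overline L_J$. Their condition with this value therefore implies ours.

**Optimality.** For fixed local parameters and $\mu\ge\max\{2L,2B\}$, the tabular bound matches part 1 of Theorem 1 in $n$, $\iota$ and $T$. On the family in part 2, Theorem 3 applies once $\iota\ge720\rho$. The optimal rate on that family thus changes from $T^{-1/2}$ to $T^{-1}$ between $\iota=\rho/5$ and $\iota=720\rho$.

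*Proof sketch.* Tracking higher-order influences bounds the derivatives of $J$ and gives (4). The exact actor update is then a contraction, so Lemma 1 suffices. The difficulty in that lemma is that the model can be badly wrong on rare configurations. The effect of such an error on $J$ is dominated by the probability of those configurations. A smooth nonnegative function has gradient at most a constant times the square root of its value. This turns a rare configuration's small probability into a small gradient error.

**Limitations and Future Work.** Our algorithm differs from that of ZMSW: it is model-based, and repeated one-hop messages carry information beyond any fixed radius. It needs $\rho$ and $B$, and a parametric class must contain the true kernel. We bound samples and messages, but not the cost of the local fits. The powers of $d$ and $B$ are not optimized, and the tabular constant is exponential in $d$ while the lower bound is linear. As in ZMSW, optimality is for the regularized objective among local policies.

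## Appendix A: Related Work

**Networked MARL.** The closest result is that of ZMSW, from whom we take the objective and the idea that entropy can dominate the curvature of $J$. Zhang et al. (2023) treat a regularized discounted problem against the stronger benchmark of centralized policies, with an error polynomially small in the radius. W. Wang et al. (2026) obtain a $T^{-1/2}$ iteration rate above an error floor, assuming gradient domination. D. Wang et al. (2026) prove stationarity above a floor, and assume Hessian decay to obtain smoothness independent of $n$. Chakraborty et al. (2026) weaken the interaction condition and give an oracle guarantee with truncation bias.

**Learned models and fast rates.** Du et al. (2022) learn local models in networks and combine them with truncated value functions. Abachi et al. (2020) relate model error to gradient error for a single agent. Regularization is known to give $1/T$ rates in other settings (Tiapkin et al., 2023; Chen and Zhang, 2026), and strong entropy is known to make independent policy updates converge linearly in games (Sun et al., 2024).

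**Other related work.** The coupling estimates follow Dobrushin (1968), and smoothness under a Dobrushin condition goes back to Gross (1981) for Gibbs measures. Lemma 7 adapts Cauchy's method of majorants. Phantoms and coupled estimators come from simulation (Heidergott and Vázquez-Abad, 2008; Arampatzis and Katsoulakis, 2013). Lemma 8 is a weighted form of Glaeser's (1963) inequality, a version of which Srebro et al. (2010) used for fast rates. Interleaving online learners follows Weinberger and Ordentlich (2002). The lower bounds use Assouad's method.

## Appendix B: Proofs of the Impossibility Results

Unless stated otherwise, states lie in $\{\pm1\}$, so a transition law is determined by its mean. *Sources* have actions $\pm1$, and all other agents have one action. Unspecified rewards are zero. An action law with mean $x$ has entropy at least $\log2-x^2$, and
$$\max_{|x|\le1}\big(\tfrac12bx-\iota x^2\big)=\frac{b^2}{16\iota}\qquad\text{if }|b|\le4\iota.\tag{5}$$

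**Proof of Proposition 1.** On the path $0,\dots,k+1$, let agent $0$ be a source with $\mathbb Es_0'=\rho a_0$. Let $\mathbb Es_i'=\rho s_{i-1}$ for $i\ge1$, and $r_{k+1}=(1+s_{k+1})/2$.

The critics of agents $0,\dots,k$ see no reward and remain zero. Agent $0$ uses only these critics, and the entropy gradient vanishes at the uniform policy. Its policy therefore stays uniform, with regularized value $\frac12+\iota\log2$. A state-independent policy with mean action $x$ has $J=\frac12+\frac12\rho^{k+2}x$. Now apply (5). ∎

**Proof of Theorem 1.** Put $k=d-1$ and $c=\sqrt{k/(16T)}\le\rho$. The graph is a disjoint union of complete bipartite graphs, each with $k$ sources and $k$ *sinks*. Source $j$ has an unknown sign $\sigma_j$. Sink $i$ has reward $(1+s_i)/2$ and
$$\mathbb Es_i'=\frac ck\sum_{j\in\mathcal N_i\setminus\{i\}}\sigma_js_j.$$
In both parts, each source depends only on itself, with $C_{jj}=\rho$. The matrix $C$ does not depend on the signs, and $(I-C)^{-1}$ has row and column sums at most $B=(1+\rho)/(1-\rho)\le3$.

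Up to a constant, $J_\iota=\sum_jF_{\sigma_j}(\pi_j)$, where $F_\pm=F_0\pm\frac c2m$. Here $m$ is the stationary mean of the source's state, and $F_0$ is its own average reward plus its entropy term.

Flipping one sign changes the next-state mean of $k$ sinks by at most $2c/k$. By the chain rule and $\mathrm{KL}\le\chi^2$, the divergence between the two laws of the learner's history is at most
$$Tk\,\frac{(2c/k)^2}{1-c^2}\le\frac13.$$
Pinsker's inequality bounds their total variation by $1/2$. Let
$$\Delta=\max F_++\max F_--2\max F_0.$$
For any $\pi_j$, its gaps under the two signs are nonnegative and sum to at least $\Delta$. Averaging over independent uniform signs gives an expected gap of at least $\Delta/4$ per source, hence $n\Delta/8$ in total.

*Part 1.* Let $\mathbb Es_j'=\rho a_j$. Then $\max F_0=\iota\log2$. State-independent policies and (5) give $\Delta\ge c^2\rho^2/(8\iota)$, which proves the claim.

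*Part 2.* Give each source the states $0,+1,-1$, with weights $\frac15,\frac25,\frac25$. Sinks have uniform weights. From $0$, action $a$ leads to state $a$ with probability $\rho$, and otherwise to $0$. From $\pm1$, the source returns to $0$. Its reward is $\mathbf 1\{s\ne0,\ a=1\}$.

Write $p=\pi_j(1|0)$, $q_\pm=\pi_j(1|\pm1)$ and $\beta=\rho/(1+\rho)\ge2\rho/3$. Then $m=\beta(2p-1)$ and
$$F_0=\beta\big(pq_++(1-p)q_-\big)+\tfrac\iota5\big(H(p)+2H(q_+)+2H(q_-)\big).$$
At $(p,q_+,q_-)=(1,1,\frac12)$, this equals $\beta+\frac25\iota\log2$. For $b,\tau>0$ we have
$$\max_q(bq+\tau H(q))=\tau\log(1+e^{b/\tau})\le b+\tau e^{-b/\tau}.$$
Since $5\beta/(8\iota)>2$, every $p\in[\frac14,\frac34]$ gives
$$F_0\le\beta+\tfrac\iota5\log2+\tfrac{4\iota}5e^{-5\beta/(8\iota)}<\beta+\tfrac25\iota\log2.$$
Hence maximizers of $F_0$ have $|m|\ge\beta/2$. The symmetry $(p,q_+,q_-)\mapsto(1-p,q_-,q_+)$ provides maximizers with both signs of $m$. Thus $\Delta\ge c\beta/2\ge\rho/(12\sqrt T)$, which proves the claim.

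For this family, (4) gives $L\le72\rho$, so Theorem 3 applies when $\iota\ge720\rho$. ∎

## Appendix C: Convergence Proof without Regularization

### C.1 Convergence of the Critic

**Proof roadmap.** Lemma 2 bounds the prediction error of the fitted model. Lemma 3 converts it into a gradient error, and Lemma 4 bounds the simulation noise. The auxiliary Lemmas 6–8 are proved independently in Appendix E.

Fix an epoch and write $\nu=\nu_\pi$. Hats refer to the model $(\hat P,\hat r)$. Define
$$\varepsilon_i(x)=\|\hat P_i(\cdot|x)-P_i(\cdot|x)\|_{\rm TV},\qquad \eta_i=\mathbb E_\nu\,\varepsilon_i(x_i)^2,$$
and let $U_i$ be the $\nu$-probability that $z_i$ is a pair not visited in step 1.

**Lemma 2 (On-policy model error).** We have $\mathbb EU_i\lesssim SAdB/N$. Moreover, $\mathbb E\eta_i\lesssim SMdB/N$ in the tabular case, and $\mathbb E\eta_i\lesssim SDB\log^2(2dN)/N$ in the parametric case.

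*Proof.* **Visit counts.** Let $X$ be an event determined by $z_{\mathcal N_i}$, with $p=\nu(X)$ and visit count $N_X$. Put $\zeta_t=\mathbf 1_X(z(t))-p$. Lemma 6 gives $\mathbb E|\zeta_t|\le2p+d\rho^t$, and $|\mathbb E\zeta_t\zeta_{t'}|\le d\rho^{t'-t}\,\mathbb E|\zeta_t|$ for $t'\ge t$. It follows that
$$\mathbb EN_X\le Np+dB,\qquad\mathbb E(N_X-Np)^2\le2dB(2Np+dB).$$
Therefore
$$p\,\mathbb P(N_X<Np/2)\le24dB/N.\tag{6}$$
This is Chebyshev's inequality if $Np\ge dB$, and is trivial otherwise. Summing (6) over the values of $z_i$ bounds $\mathbb EU_i$.

**Tabular case.** For a value $x$ of $x_i$, with stationary probability $p_x$ and count $N_x$, let
$$m_x=\sum_{t<N}\mathbf 1\{x_i(t)=x\}\big(\mathbf 1_{s_i(t+1)}-P_i(\cdot|x)\big).$$
This martingale sum satisfies $\mathbb E\|m_x\|_2^2\le\mathbb EN_x$ and $\|m_x\|_2^2\le2N_x^2$. Least squares projects the empirical kernel onto the convex set $\mathcal P_i\ni P_i$ in the count-weighted seminorm, so
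$$\sum_xN_x\|(\hat P_i-P_i)(\cdot|x)\|_2^2\le\sum_{x:N_x\ge1}\|m_x\|_2^2/N_x.$$
On $\{N_x<Np_x/2\}$, the term for $x$ on the right is at most $Np_x$. On the complement, it is at most $\|m_x\|_2^2/\max\{1,Np_x/2\}$. By (6), its expectation is at most $27dB$. Finally,
$$\eta_i\le\sum_xp_x\mathbf 1\{N_x<Np_x/2\}+\frac{S}{2N}\sum_xN_x\|(\hat P_i-P_i)(\cdot|x)\|_2^2,$$
and taking expectations proves the claim.

**Parametric case.** We use the following result of Hazan et al. (2007). For $\alpha$-exp-concave losses on a compact convex set of dimension at most $D$, playing the mean of the density proportional to $\exp(-\alpha\sum\text{past losses})$ has regret at most $D(1+\log(N+1))/\alpha$ over at most $N$ rounds. Our losses are $\frac14$-exp-concave, since the simplex has squared diameter at most $2$.

Let $\tau=1+\lceil B\log(dN)\rceil$. Run one copy of this method on each residue class of times modulo $\tau$. Let $Q^t$ be the kernel played at time $t$, and set $\hat P_i=N^{-1}\sum_{t<N}Q^t$.

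Put $f_t(x)=\|(Q^t-P_i)(\cdot|x)\|_2^2\le2$. The expected excess loss over $P_i$ at time $t$ equals $\mathbb Ef_t(x_i(t))$, so
$$\sum_{t<N}\mathbb Ef_t(x_i(t))\le4\tau D(1+\log(N+1)).$$
For $t\ge\tau$, the kernel $Q^t$ is determined by time $t-\tau+1$. Lemma 6 and $d\rho^{\tau-1}\le1/N$ give $\mathbb E\,\nu f_t\le\mathbb Ef_t(x_i(t))+2/N$. The first $\tau$ terms contribute at most $2\tau$. By convexity, $\eta_i\le\frac S{4N}\sum_t\nu f_t$, which proves the claim. ∎

**Lemma 3 (From prediction error to gradient error).** For every realization of the fit, every direction $u$ and every integer $k\ge1$,
$$\langle\hat g(\pi)-g(\pi),u\rangle^2\lesssim d^4B^6\,|u|_\pi^2\sum_i\Big(U_i+\min\{M\eta_i,\ k\eta_i+4^{-k}\}\Big).$$

*Proof.* Hold the fitted model fixed. In Steps 1–3, the policy ranges over all of $\Pi$.

**Step 1: Decomposition.** Stationarity and telescoping give
$$\hat J(\pi)-J(\pi)=\sum_{t\ge0}\nu_\pi(\hat K-K)\hat K^t\hat r-\sum_i\nu_\pi(r_i-\hat r_i).\tag{7}$$
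For each $i$, partition the values of $x_i$ into cells $X$. Let $E^{i,X}$ equal $\hat P_i-P_i$ on the rows of agent $i$ in $X$, and zero elsewhere.

For $\sigma\in[0,1]$, let $K^\sigma$ be the state-action kernel built from $P+\sigma(\hat P-P)+\lambda_3E^{i,X}$. At $\lambda_3=0$, these local kernels belong to $\mathcal P$ by convexity. Writing $\hat K-K$ as an integral along the segment from $P$ to $\hat P$, the first sum in (7) becomes $\sum_{i,X}\Phi_{i,X}(\pi)$, where
$$\Phi_{i,X}(\pi)=\int_0^1\sum_{t\ge0}\nu_\pi\,\big(\partial_{\lambda_3}K^\sigma\big)\big|_{\lambda_3=0}\,\hat K^t\hat r\;d\sigma.$$
Put $\varepsilon_X=\max_{x\in X}\varepsilon_i(x)$ and $p_X(\pi)=\nu_\pi(x_i\in X)$. By Lemma 6, the oscillations of $\hat K^t\hat r$ in coordinate $i$ sum over $t$ to at most $B$. Hence
$$|\Phi_{i,X}(\pi)|\le\varepsilon_XB\,p_X(\pi)\qquad\text{for every }\pi\in\Pi.\tag{8}$$

**Step 2: Majorants.** We use the notation of Lemma 7, perturbing the policy to $\pi+(\lambda_1+\lambda_2)u$. Put $e=e(u)$, $G=I+\mathsf A\Gamma$ and $w=Ge$. Define
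$$Y=(\xi_1+\xi_2)\Gamma e+2\xi_1\xi_2\Gamma w^2.$$
With no perturbation of the transition kernel, the vector $W$ in Lemma 7(b) is $(\xi_1+\xi_2)w+2\xi_1\xi_2\mathsf A\Gamma w^2$. Thus $W^2=2\xi_1\xi_2w^2$ and $W^3=0$. By (2), the right side of (14) is at most $Y$ for every $Q\in\mathcal P$.

Let
$$\Theta=\mathrm{diag}(2W+2W^2)=\mathrm{diag}\big(2(\xi_1+\xi_2)w+4\xi_1\xi_2Gw^2\big).$$
Apply Lemma 7 to $K^\tau K^\sigma\hat K^t\hat r$ from left to right. The first $\tau$ kernels preserve the majorant $Y$. Collecting the terms containing $\xi_3$ in (14), the remaining kernels produce the majorant $Y+\xi_3\Psi_t$, where
$$\Psi_0=\varepsilon_X(I+\Theta)\mathbf 1_i,\qquad\Psi_{t+1}=(C(\hat P)+\Theta\mathsf A)\Psi_t.$$
Any product containing three factors $\Theta$ vanishes, and $\sum_tC(\hat P)^t\le\Gamma$. Therefore
$$\sum_t\Psi_t\preceq\varepsilon_X\Gamma\sum_{l=0}^2(\Theta\mathsf A\Gamma)^l(I+\Theta)\mathbf 1_i\preceq\varepsilon_X\Gamma(I+\Theta G+\Theta G\Theta G)\mathbf 1_i.$$
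We have $\mathfrak M_{\hat r}(y)\preceq\mathbf 1^\top y$ and $\mathbf 1^\top\Gamma\le B\mathbf 1^\top$. Let $\tau\to\infty$, sum over $t$ and integrate over $\sigma$; Lemma 6 justifies differentiating these limits. The coefficients of $\xi_1\xi_3$ and $\xi_1\xi_2\xi_3$ give
$$\begin{aligned}|\mathrm D\Phi_{i,X}[u]|&\le2\varepsilon_XB\,(G^\top w)_i,\\ |\mathrm D^2\Phi_{i,X}[u,u]|&\le\varepsilon_XB\,\big(4G^\top Gw^2+8G^\top\mathrm{diag}(w)G^\top w\big)_i.\end{aligned}\tag{9}$$

Next, let $f$ take values in $[0,1]$ and depend only on $z_{\mathcal N_i}$. Its differences of order $l$ are at most $2^{l-1}$, so $\mathfrak M_f(Y)\preceq W_i+W_i^2$. Applying Lemma 7 to $K^\tau f$ gives
$$|\mathrm D(\nu_\pi f)[u]|\le w_i,\qquad|\mathrm D^2(\nu_\pi f)[u,u]|\le2(Gw^2)_i.\tag{10}$$

**Step 3: Common weights.** Put $\gamma=3dB$. The symmetric matrix $I+\mathsf A\Gamma+(\mathsf A\Gamma)^\top$ has row sums at most $\gamma$. Increasing its diagonal and dividing by $\gamma$ gives a symmetric stochastic matrix $\Lambda$ with $G,G^\top\le\gamma\Lambda$. By Jensen's inequality,
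$$w^2\le\gamma^2\Lambda e^2,\qquad\mathrm{diag}(w)G^\top w\le\tfrac12\gamma^3(\Lambda e^2+\Lambda^2e^2).$$
Let $\Omega=(\Lambda+\Lambda^2+\Lambda^3)/3$, which is doubly stochastic. The bounds in (9) are at most $6\varepsilon_XB\gamma^2(\Omega e)_i$ and $24\varepsilon_XB\gamma^4(\Omega e^2)_i$. Those in (10) are at most $3\gamma(\Omega e)_i$ and $6\gamma^3(\Omega e^2)_i$.

**Step 4: Positivity.** By (8), the two functions $\varphi_\pm=\varepsilon_XBp_X\pm\Phi_{i,X}$ satisfy $0\le\varphi_\pm\le2\varepsilon_XBp_X$ on $\Pi$. By Step 3, Lemma 8 applies to them with weights $\kappa_j=30\varepsilon_XB\gamma^4\Omega_{ij}$. Evaluate at the epoch's policy and put $h=h(u)$. Since $\Phi_{i,X}=(\varphi_+-\varphi_-)/2$,
$$|\mathrm D\Phi_{i,X}[u]|\le11B\gamma^2\,\varepsilon_X\sqrt{p_X\,(\Omega h^2)_i}.$$
Likewise, $\nu_\pi(r_i-\hat r_i)$ is nonnegative on $\Pi$ and is at most $U_i$ at the epoch's policy. Lemma 8 bounds its derivative there by $\sqrt{12\gamma^3U_i(\Omega h^2)_i}$.

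Since $\sum_i(\Omega h^2)_i=|u|_\pi^2$, equation (7) and Cauchy–Schwarz give
$$\langle\hat g-g,u\rangle^2\lesssim B^2\gamma^4|u|_\pi^2\sum_i\Big[U_i+\Big(\sum_X\varepsilon_X\sqrt{p_X}\Big)^2\Big].$$

It remains to choose the partitions. With singleton cells, the inner square is at most $M\eta_i$. Alternatively, use the cells $\{2^{-l-1}<\varepsilon_i\le2^{-l}\}$ for $0\le l<k$, together with $\{\varepsilon_i\le2^{-k}\}$. The inner square is then at most $(2\sqrt{k\eta_i}+2^{-k})^2$. Take the better partition for each $i$. ∎

**Lemma 4 (Simulation error).** Conditionally on the fitted model, each entry satisfies
$$\mathbb E\big(\tilde g_j(s,a)-\hat g_j(s,a)\big)^2\lesssim B^7\log(2d)/N.$$

*Proof.* Put $\hat C=C(\hat P)$, $b^\top=\mathbf 1^\top(I-\hat C)^{-1}$ and $q=1-1/B$. Then $1\le b_i\le B$ and $b^\top\hat C=b^\top-\mathbf 1^\top\le qb^\top$.

For one phantom, let $V_\ell$ be the sum of $b_i$ over the agents that disagree with the base at age $\ell$. By Lemma 6, the conditional mean of $V_{\ell+1}$ is at most $qV_\ell$, and its conditional variance is at most $BqV_\ell$. As $V_0\le B$, induction gives, from every starting point,
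$$\mathbb EV_\ell\le Bq^\ell,\qquad\mathbb EV_\ell^2\le B^3q^\ell.\tag{11}$$

Fix $j,s,a$. Let $A_{t,\ell}$ be the reward difference at age $\ell$ of the phantom launched at time $t$, multiplied by $\mathbf 1\{Z_j(t)\text{ has state }s\}$. Then $|A_{t,\ell}|\le V_\ell$. Given the simulation up to time $t$, its mean is $f_\ell(Z(t))$, where
$$f_\ell(z)=\mathbf 1\{s_j=s\}\big(\hat K^\ell\hat r(z^{j,a})-\hat K^\ell\hat r(z)\big),\qquad|f_\ell|\le Bq^\ell.$$
Only rewards within distance $\ell$ of $j$ contribute. So $f_\ell$ depends only on agents within distance $2\ell$ of $j$, of which there are at most $d^{2\ell}$.

Let $\bar A_t=A_{t,\ell}-\hat\nu f_\ell$. By (11), $|\mathbb E\bar A_t\bar A_{t'}|\le4B^3q^\ell$ for all $t,t'$. If $t'\ge t+\ell$, conditioning at time $t+\ell$ and applying Lemma 6 improves this to
$$|\mathbb E\bar A_t\bar A_{t'}|\le4B^3q^\ell\min\{1,d^{2\ell}\rho^{t'-t-\ell}\}.$$
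Since $\sum_{\tau\ge0}\min\{1,d^{2\ell}\rho^\tau\}\le2\ell B\log d+2B$, we obtain
$$\mathbb E\Big(\frac1N\sum_{t<N}\bar A_t\Big)^2\lesssim\frac{B^4q^\ell(\ell+1)\log(2d)}N.$$
Sum over $\ell<N$ by Minkowski's inequality, using $\sum_\ell\sqrt{\ell+1}\,q^{\ell/2}\lesssim B^{3/2}$. By (3), $\hat g_j(s,a)=\sum_\ell\hat\nu f_\ell$. The omitted ages contribute at most $B^2q^N$, whose square is at most $B^5/N$. Clipping cannot increase the error, because $\hat g_j(s,a)\in[-B,B]$. ∎

**Proof of Lemma 1.** Lemmas 2 and 3, with $k=\lceil\log_2N\rceil$, bound the contribution of $\hat g-g$. For $|u|_\pi\le1$, Cauchy–Schwarz gives
$$\langle\tilde g-\hat g,u\rangle^2\le S\sum_{j,s,a}\pi_j(a|s)\big(\tilde g_j(s,a)-\hat g_j(s,a)\big)^2.$$
By Lemma 4, its expectation is $\lesssim nS^2B^7\log(2d)/N\lesssim n\mathcal C_N/N$.

An epoch has at most $nAN$ phantoms. One launched by $j$ produces at most $\sum_\ell(\mathbf 1^\top\hat C^\ell)_j\le B$ disagreements in expectation, and each costs at most $d$ messages. The base trajectory and the one-hop observations cost $O(ndN)$ messages. Dividing by $5nN$ proves the message bound. ∎

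### C.2 Convergence of the Actor

**Proof of Theorem 2.** Along the line $\theta+tv$, the first two derivatives of a softmax row are
$$\pi'=\pi\,(v-\mathbb E_\pi v),\qquad\pi''=\pi\,\big((v-\mathbb E_\pi v)^2-\mathrm{Var}_\pi v\big).$$
Combining the rows, $\|\pi'\|\le\|v\|_2$, $\|\pi''\|_1\le2\|v\|_2^2$ and $|\pi'|_\pi\le2\|v\|_2$. By (3) and Lemma 5, $J$ is smooth in $\theta$ with constant $L+2B\le3dB^3=:1/\alpha$.

The update is $\theta^{m+1}=\theta^m+\alpha(\nabla_\theta J(\theta^m)+\zeta_m)$, and Lemma 1 gives $\mathbb E\|\zeta_m\|_2^2\lesssim n\mathcal C_N/N$. Smoothness yields
$$J(\theta^{m+1})\ge J(\theta^m)+\tfrac\alpha2\|\nabla_\theta J(\theta^m)\|_2^2-\tfrac\alpha2\|\zeta_m\|_2^2.$$
Sum over $m$, and use $0\le J\le n$ and $m_T\gtrsim\sqrt T$. ∎

## Appendix D: Convergence Proof with Regularization

**Proof roadmap.** The critic is unchanged, so Lemma 1 applies. We first bound the curvature, and then show that the actor contracts up to the critic's error.

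**Lemma 5 (Curvature).** Under Assumption 1, $L\le dB^2(B-1)$.

*Proof.* Let $\|u\|=\|v\|=1$, and put $e=e(u)$ and $\tilde e=e(v)$. Then $\|e\|_2^2,\|\tilde e\|_2^2\le1/4$. Put $C=C(P)$, $\Gamma_0=(I-C)^{-1}\le\Gamma$, $y=\Gamma_0e$ and $\tilde y=\Gamma_0\tilde e$.

For $K_i=P_i\cdot(\pi_i+\lambda_1u_i+\lambda_2v_i)$, the second-order seminorms of Appendix E satisfy
$$\|K_i\|_{\{j,k\},\emptyset}\le2\min\{C_{ij},C_{ik}\},\quad\|K_i\|_{\{j\},\{1\}}\le2C_{ij}e_i,\quad\|K_i\|_{\{j\},\{2\}}\le2C_{ij}\tilde e_i,$$
and $\|K_i\|_{\emptyset,\{1,2\}}=0$. Summing over ordered pairs, define
$$\sigma_i=2\sum_{j\ne k\in\mathcal N_i}\sqrt{C_{ij}C_{ik}}\,y_j\tilde y_k+2e_i(C\tilde y)_i+2\tilde e_i(Cy)_i.$$
Then $Y=\xi_1y+\xi_2\tilde y+\xi_1\xi_2\Gamma_0\sigma$ satisfies
$$\mathfrak M_{K_i}(Y)\preceq(CY)_i+\xi_1e_i+\xi_2\tilde e_i+\xi_1\xi_2\sigma_i=Y_i.$$
Applying Lemma 7(a) to $K^\tau r$ and letting $\tau\to\infty$ gives $|\mathrm D^2J[u,v]|\le\mathbf 1^\top\Gamma_0\sigma$.

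The inequality $2ab\le a^2+b^2$ gives $\sigma\le d\,C(y^2+\tilde y^2)+\rho(e^2+\tilde e^2)$. We also have $\mathbf 1^\top\Gamma_0C\le(B-1)\mathbf 1^\top$ and $\rho B\le B-1$. The row and column bounds imply $\|\Gamma_0\|_{2\to2}\le B$. Hence
$$\mathbf 1^\top\Gamma_0\sigma\le(B-1)(dB^2+1)\big(\|e\|_2^2+\|\tilde e\|_2^2\big)\le dB^2(B-1).\qquad∎$$

**Proof of Theorem 3.** Lemma 5 proves (4). Let $\|g\|_*=\sup_{\|u\|\le1}\langle g,u\rangle$, where $u$ ranges over directions. Let $\mathcal R(g)$ maximize $\langle g,\pi\rangle+\iota\mathcal H_\omega(\pi)$ over $\Pi$. This is the softmax policy with logits $g_j(s,a)/(\iota\omega_j(s))$.

Epoch $m$ therefore plays $\pi^m=\mathcal R(\tilde g^{m-1})$, where $\tilde g^0=0$. Clipping ensures $\pi^m_j(a|s)\ge\delta$, so $|u|_{\pi^m}\le\|u\|/\delta$.

By Cauchy–Schwarz,
$$-\iota\,\mathrm D^2\mathcal H_\omega[u,u]=\iota\sum_{j,s}\omega_j(s)\sum_a\frac{u_j(s,a)^2}{\pi_j(a|s)}\ge\mu\|u\|^2.$$
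Thus $J_\iota$ is concave. Comparing the optimality conditions of $\mathcal R(g)$ and $\mathcal R(g')$ also gives
$$\|\mathcal R(g)-\mathcal R(g')\|\le\|g-g'\|_*/\mu.\tag{12}$$
Since $J$ is differentiable and $\mathcal H_\omega$ is concave, a maximizer $\pi^\star$ of $J_\iota$ satisfies $\pi^\star=\mathcal R(g(\pi^\star))$.

Set $X_m=\|\tilde g^m-g(\pi^\star)\|_*$. By (3), $X_0^2\le nSB^2$. By (12) and $L\le\mu/2$,
$$X_m\le\|\tilde g^m-g(\pi^m)\|_*+L\|\pi^m-\pi^\star\|\le\|\tilde g^m-g(\pi^m)\|_*+\tfrac12X_{m-1}.$$
For epochs completed by time $T$, Lemma 1 bounds the root mean square of $\|\tilde g^m-g(\pi^m)\|_*$ by $\varsigma2^{-m/2}$, where $\varsigma^2\lesssim n\mathcal C_T/\delta^2$. Minkowski's inequality gives
$$(\mathbb EX_m^2)^{1/2}\le2^{-m}X_0+\varsigma\sum_{l=1}^m2^{-(m-l)}2^{-l/2}\le2^{-m/2}(X_0+4\varsigma).\tag{13}$$

At $\pi=\mathcal R(\tilde g^m)$, the derivative of $J_\iota$ in direction $u$ is $\langle g(\pi)-\tilde g^m,u\rangle$. Concavity and (12) give
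$$\mathrm{Gap}(\pi)\le\langle g(\pi)-\tilde g^m,\pi^\star-\pi\rangle\le\big(L\|\pi-\pi^\star\|+X_m\big)\|\pi-\pi^\star\|\le\frac{3X_m^2}{2\mu}.$$
If exactly $m$ epochs are complete after $T$ steps, then $T<10(2^{m+1}-1)$, so $2^{-m}\le20/T$. Substituting (13) proves the theorem. ∎

## Appendix E: Auxiliary Lemmas

**Lemma 6 (Coupling).** Let $Q\in\mathcal P$, $\pi\in\Pi$ and $C=C(Q)$, with state-action kernel $K$. Let $r$ be any sum of local rewards in $[0,1]$.

1. $\sum_tC^t\le\Gamma$.
2. Couple two chains by independent maximal couplings at each agent. If they currently disagree on the set $\mathcal D$, then the agents next disagree independently, agent $i$ with probability at most $\sum_{j\in\mathcal D}C_{ij}$.
3. The stationary law $\nu$ is unique. If $f$ depends on $v$ agents, then $|K^tf-\nu f|\le(\max f-\min f)\min\{1,v\rho^t\}$.
4. Changing $z_j$ changes $K^tr(z)$ by at most $(\mathbf 1^\top C^t)_j$.
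5. The law $\nu_\pi$ is smooth on $\Pi$, the policy derivatives of $K^tf$ converge geometrically to those of $\nu_\pi f$, and (3) holds.

*Proof.* Iterating (2) proves part 1. Changing one coordinate at a time proves part 2, since appending an action drawn from $\pi_i$ preserves total variation. The vector of disagreement probabilities after $t$ steps is thus at most $C^t$ times the initial one. With $C^t\mathbf 1\le\rho^t\mathbf 1$, this proves parts 3 and 4.

By part 3, the eigenvalue $1$ of $K$ is simple and all other eigenvalues have modulus below $1$. This persists under small complex perturbations that preserve row sums. Hence $K^t$ converges geometrically and uniformly on a complex neighborhood, and so do its derivatives.

Differentiating $\nu K=\nu$ gives $\mathrm DJ[u]=\sum_t\nu(\mathrm DK[u])K^tr$. The product rule and $\sum_au_j(s,a)=0$ turn this into (3). Parts 1 and 4 bound its entries by $B$. ∎

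**Majorants.** Let $f(\lambda,z)$ be polynomial in $\lambda=(\lambda_1,\lambda_2,\lambda_3)$. For a set $V$ of agents, let $\Delta_V$ take, for each $j\in V$, the difference between two values of $z_j$. For $\alpha\subseteq\{1,2,3\}$, let $\partial_\alpha=\prod_{l\in\alpha}\partial_{\lambda_l}$. Define
$$\|f\|_{V,\alpha}=\max\big|\Delta_V\partial_\alpha f(0,\cdot)\big|,\qquad\mathfrak M_f(y)=\sum_{(V,\alpha)\ne(\emptyset,\emptyset)}\|f\|_{V,\alpha}\prod_{j\in V}y_j\prod_{l\in\alpha}\xi_l.$$
The maximum is over the pairs of values and the remaining coordinates. The $\xi_l$ are formal commuting variables with $\xi_l^2=0$, and $\preceq$ compares coefficients.

We use the same definitions, with $\|\cdot\|_{\rm TV}$ in place of $|\cdot|$, for local kernels $K_i$ that are polynomial in $\lambda$, have rows summing to one, and are nonnegative at $\lambda=0$. Let $\mathsf A_{ij}=\mathbf 1\{j\in\mathcal N_i\}$.

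**Lemma 7 (Propagation of majorants).** Let $Y,Y'$ be vectors of polynomials in $\xi$ with nonnegative coefficients and no constant terms.

(a) For $\alpha\ne\emptyset$, the coefficient of $\prod_{l\in\alpha}\xi_l$ in $\mathfrak M_f(Y)$ bounds $|\partial_\alpha f(0,z)|$. If $\mathfrak M_{K_i}(Y)\preceq Y_i'$ for all $i$, then $\mathfrak M_{Kf}(Y)\preceq\mathfrak M_f(Y')$.

(b) Let $K_i=(Q_i+\lambda_3E_i)(\pi_i+\lambda_1u_i+\lambda_2v_i)$, where $Q\in\mathcal P$ and the rows of $E_i$ sum to zero. Put
$$\beta_i=\xi_1e_i(u)+\xi_2e_i(v)+\xi_3\max_x\|E_i(\cdot|x)\|_{\rm TV},\qquad W=\beta+\mathsf AY.$$
Then
$$\mathfrak M_{K_i}(Y)\preceq(C(Q)Y)_i+\beta_i+W_i^2+\tfrac23W_i^3.\tag{14}$$

*Proof.* (a) The first claim follows from the terms with $V=\emptyset$.

For the second, fix $V$, $\alpha$, the pairs of values and the remaining coordinates. For $x\in[0,1]^V$, let $p_i(x,\lambda)$ be the multiaffine interpolation of $K_i(\cdot|z)$ over the corresponding corners. Put $F(\lambda,p)=\sum_{z'}f(\lambda,z')\prod_ip_i(z_i')$. At $\lambda=0$,
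$$\Delta_V\partial_\alpha Kf=\int_{[0,1]^V}\Big(\prod_{j\in V}\partial_{x_j}\Big)\partial_\alpha\big[F(\lambda,p(x,\lambda))\big]\,dx.$$

The product rule assigns a subset $\alpha_0\subseteq\alpha$ of the derivatives to $f$. It splits the others into nonempty blocks $(V_i,\alpha_i)$, acting on distinct factors $p_i$ with $i$ in some set $U$.

Each differentiated factor sums to zero and has total-variation norm at most $\|K_i\|_{V_i,\alpha_i}$. A zero-sum vector of norm $c$ is $c$ times a convex combination of differences of point masses. The undifferentiated factors are probability vectors. Each term is therefore at most
$$\|f\|_{U,\alpha_0}\prod_{i\in U}\|K_i\|_{V_i,\alpha_i}$$
in absolute value. The sum of these bounds is the coefficient of $\prod_{j\in V}y_j\prod_{l\in\alpha}\xi_l$ in $\mathfrak M_f\big((\mathfrak M_{K_i}(y))_i\big)$. Thus $\mathfrak M_{Kf}(y)\preceq\mathfrak M_f\big((\mathfrak M_{K_i}(y))_i\big)$. Substituting $y=Y$ proves the claim.

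(b) The terms with $|V|+|\alpha|=1$ contribute at most $(C(Q)Y)_i+\beta_i$. In general, $\|K_i\|_{V,\alpha}=0$ unless $V\subseteq\mathcal N_i$.

Write $\beta_i=\sum_l\beta_{il}\xi_l$. The $\ell_1$ norm of a row of $\partial_\alpha K_i$ is at most $\prod_{l\in\alpha}2\beta_{il}$, and $\Delta_V$ has $2^{|V|}$ terms. Hence
$$\|K_i\|_{V,\alpha}\le2^{|V|+|\alpha|-1}\prod_{l\in\alpha}\beta_{il}.$$
The terms with $|V|+|\alpha|=k$ therefore contribute at most $2^{k-1}W_i^k/k!$, which vanishes for $k\ge4$. ∎

**Lemma 8 (Weighted Glaeser inequality).** Let $\varphi\ge0$ be twice continuously differentiable on $\Pi$. Suppose there are weights $\kappa_j\ge0$ such that, at every policy and for every direction $u$,
$$|\mathrm D\varphi[u]|\le\sum_j\kappa_je_j(u),\qquad|\mathrm D^2\varphi[u,u]|\le\sum_j\kappa_je_j(u)^2.$$
Then, at every $\pi$ of full support,
$$|\mathrm D\varphi(\pi)[u]|^2\le2\varphi(\pi)\sum_j\kappa_jh_j(u)^2.$$

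*Proof.* Among directions supported on agent $j$ with $h_j\le1$, let $v^j$ maximize $\mathrm D\varphi(\pi)[\cdot]$, with value $a_j$. Since $e_j\le h_j$, we have $0\le a_j\le\kappa_j$. Agents with $\kappa_j=0$ can be omitted.

Put $v=-\sum_j(a_j/\kappa_j)v^j$ and $X=\sum_ja_j^2/\kappa_j$. Then $h_j(v)\le a_j/\kappa_j\le1$, so $\pi+v\in\Pi$. Taylor's theorem gives
$$0\le\varphi(\pi+v)\le\varphi(\pi)-X+X/2.$$
Hence $X\le2\varphi(\pi)$. Finally, $|\mathrm D\varphi(\pi)[u]|\le\sum_ja_jh_j(u)$, and Cauchy–Schwarz completes the proof. ∎
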